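\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\Ls}{\mathscr L^*}
\newcommand{\Risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\HSIC}{HSIC}

\title{Characteristic Kernels for Random Sets\\ and the Optimal Cost of Their Sensitivity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fellmann, Blanchet-Scalliet, Helbert, Spagnol and Sinoquet proved that the kernel $e^{-L\delta}$, where $\delta$ is the volume of the symmetric difference of two sets, is characteristic. They estimated the resulting HSIC sensitivity indices with quadratic risk $O(N^{-1/2})$ from $N$ membership evaluations. We replace both results by sharp ones.

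First, we determine all continuous functions of $\delta$ that are kernels, and exactly which of them are characteristic, for one set or for several. Second, we find the minimax risk for each of these kernels on a single set, up to constants that do not depend on the kernel. For $e^{-L\delta}$ with $L\ge1$ it is $\min(1,L/N)$, a rate that the earlier estimator provably misses. Third, for a fixed Lipschitz kernel and indices at most $\rho$, the minimax risk is of order $\min\{\rho^2,\rho\log(e/\rho)/N\}$. Detecting an index of size $\rho$ takes $\Theta(\rho^{-1}\log(1/\rho))$ evaluations. The lower bounds hold for all adaptive designs.
\end{abstract}

\section{Introduction}

A numerical model does not always return a number. In design under uncertainty it may return the region of feasible designs, and in environmental studies the zone where a threshold is exceeded. The output is then a random set, and one wants to know which uncertain inputs shape it. Two tasks arise:
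\begin{itemize}
\item \emph{screening}, which looks for the inputs that are independent of the output;
\item \emph{ranking}, which orders the inputs by a numerical index.
\end{itemize}
Both can be based on the Hilbert--Schmidt Independence Criterion (HSIC) of \citet{gretton}, as developed by \citet{dv15,dv21}.

\citet{fellmann} brought this method to sets, using the kernel $k_{set}=e^{-L\delta}$, where $\delta$ is the volume of the symmetric difference. Their main result (Proposition 3.3 there) is that $k_{set}$ is characteristic, so that a zero index means independence. Their second result (Proposition 3.4) concerns an estimator that tests $n$ sets at $m$ common points. Its risk is $O(1/n+1/m)$, which is $O(N^{-1/2})$ at best for $N=nm$ evaluations.

The most general criteria that we know for such a kernel to be characteristic are those of \citet{guella} and \citet{zgd}; the latter is the one used by Fellmann et al. They cover the nonconstant completely monotone functions of $\delta$, a condition that turns out not to be necessary. As for estimation, the method was applied to pollution maps by \citet{maps}. \citet{cpu} replace the spatial sampling by finite element quadrature, which is possible when one solve yields the whole set. Minimax lower bounds for HSIC, such as those of \citet{cks}, count fully observed samples. None of these works determines the cost when a set can only be tested point by point.

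We prove three results.
\begin{enumerate}
\item A normalized continuous function of $\delta$ is a kernel if and only if it equals $\E(1-2\delta)^M$ for a random integer $M\ge0$. It is characteristic if and only if $M$ takes infinitely many even and infinitely many odd values. The theorem of Fellmann et al.\ is the case where $M$ is Poisson. We also treat tuples of sets and describe the null space of every embedding (Theorem~\ref{th:char}).
\item For each of these kernels on a single set, the minimax risk is determined by the behaviour of the kernel near $\delta=0$ (Theorem~\ref{th:global}). For $k_{set}$, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ evaluations, whereas the earlier estimator needs order $\varepsilon^{-4}$ (Proposition~\ref{pr:old}).
\item Small indices can be estimated faster. For Lipschitz kernels we find the exact order of the risk and of the cost of screening, including an unavoidable logarithm (Theorems~\ref{th:adapt} and~\ref{th:local}).
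\end{enumerate}

Several ideas come from elsewhere. The power series form is the analogue of the theorem of \citet{schoenberg} for the Hilbert sphere, and limit arguments like ours are classical for such theorems \citep{ressel}. The parity condition is known to govern strict positive definiteness on spheres and their products \citep{menegatto,gm}, and the characteristic property of power series kernels on finite-dimensional spheres \citep{sz}. Our random probes are a version of the features of \citet{kk}. The estimator of Section~\ref{sec:small} combines randomized truncation \citep{rg}, the dyadic allocation of effort due to \citet{levin}, and the early stopping of unpromising coins used by \citet{lv}. The last paper also splits an adaptive lower bound into single-coin terms, as we do. It assumes a known gap between the biases, whereas our logarithm comes from the absence of a gap.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:results} states the results and describes the estimators, and Section~\ref{sec:examples} applies them to specific kernels. All proofs are in the appendix.

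\section{Sensitivity indices for random sets}\label{sec:setting}

\subsection{Sets, embeddings and HSIC}

Let $\X\subset\mathbb R^d$ be compact with positive volume, and let $\lambda$ be Lebesgue measure normalized so that $\lambda(\X)=1$. Let $\Ls$ be the space of measurable subsets of $\X$ modulo null sets, with the metric $\delta(\gamma,\gamma')=\lambda(\gamma\Delta\gamma')$ and its Borel $\sigma$-algebra. The sign function $s_\gamma=1-2\cdot\one_\gamma$ is a unit vector of $L^2(\X)$, and
\[
\langle s_\gamma,s_{\gamma'}\rangle=1-2\delta(\gamma,\gamma').
\]
In particular, $\gamma\mapsto s_\gamma$ is a homeomorphism onto its image. The bandwidth $\sigma$ of \citet{fellmann} corresponds to $L=\operatorname{vol}(\X)/(2\sigma^2)$.

For a bounded measurable kernel $k$ and a finite signed measure $\mu$, put $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$. The kernel is \emph{integrally strictly positive definite} if $\|\mu\|_k>0$ for all $\mu\ne0$. It is \emph{characteristic} if this holds for nonzero differences of probability measures, and \emph{strictly positive definite} if it holds for nonzero finitely supported measures.

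The inputs $U=(U_1,\dots,U_p)$ are independent real random variables. A \emph{model} is a family of sets $\Gamma(u)\subset\X$ whose indicator is jointly measurable in $(u,x)$, such as the excursion sets $\{x:g(x,u)\le0\}$. We write $\Gamma=\Gamma(U)$. Each input has a bounded measurable ANOVA kernel $K_i$, meaning that $K_i-1$ is a kernel and $\E K_i(u,U_i)=1$ for all $u$.

Fix a group of inputs $A$ and put $\kappa=\prod_{i\in A}K_i-1$. This is a kernel with $\E\kappa(u,U_A)=0$ for all $u$. For an output kernel $k$ equal to $1$ on the diagonal, the quantity of interest is \citep{dv21}
\[
H=\HSIC(U_A,\Gamma)=\E\big[\kappa(U_A,U_A')\,k(\Gamma,\Gamma')\big],
\]
where primes denote an independent copy. We rescale $\kappa$ so that $|\kappa|\le1$, and then $0\le H\le1$. The HSIC-ANOVA indices are formed from ratios of such quantities.

\subsection{Evaluations and cost}

An \emph{evaluation} tells whether $x\in\Gamma(u)$ for one chosen pair $(u,x)$. A \emph{procedure} knows the input laws and the kernels. It chooses its pairs sequentially, using randomness and past answers. Its \emph{cost} is the supremum over all models of its expected number of evaluations. For an integer $N\ge1$ and $0<\rho\le1$, define
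\[
\Risk(N,\rho)=\inf_{\widehat H\text{ of cost}\le N}\ \sup_{\text{models with }H\le\rho}\E(\widehat H-H)^2,
\qquad \Risk(N)=\Risk(N,1).
\]
The following assumption is used only for lower bounds.
\begin{quote}
(A) The group $A$ and its complement are nonempty, the inputs have atomless laws, and the $K_i$ are characteristic.
\end{quote}
Under (A), fix $i\in A$ and let $\epsilon(U_A)=\pm1$ according as $U_i$ is above or below a fixed median. The number
\[
c_\kappa=\E[\kappa(U_A,U_A')\epsilon(U_A)\epsilon(U_A')]
\]
lies in $(0,1]$. Indeed, it is a positive multiple of $\|P_+-P_-\|_{K_i}^2$, where $P_\pm$ is the law of $U_i$ given $\epsilon=\pm1$.

Below, $\N$ contains $0$, and $c,C$ denote positive absolute constants that may change from line to line.

\section{Characteristic kernels and optimal estimation}\label{sec:results}

\subsection{All kernels built on the symmetric difference}

A problem with $r$ constraints produces a tuple of sets $\gamma=(\gamma_1,\dots,\gamma_r)$. For a continuous $G:[-1,1]^r\to\mathbb R$ with $G(1,\dots,1)=1$, let
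\[
k_G(\gamma,\gamma')=G\big(1-2\delta(\gamma_1,\gamma_1'),\dots,1-2\delta(\gamma_r,\gamma_r')\big).
\]
For $m\in\N^r$, write $t^m=\prod_i t_i^{m_i}$, $|m|=\sum_i m_i$ and $s_\gamma^{\otimes m}=\bigotimes_i s_{\gamma_i}^{\otimes m_i}$. The \emph{$m$-point correlation function} of a finite signed measure $\mu$ on $(\Ls)^r$ is
\[
c_m(\mu)=\int s_\gamma^{\otimes m}\,d\mu(\gamma)\in L^2(\X^{|m|}).
\]

\begin{theorem}\label{th:char}
\begin{enumerate}
\item[(i)] The function $k_G$ is positive definite if and only if $G(t)=\E\,t^M$ for a random vector $M$ in $\N^r$.
\end{enumerate}
In that case, put $b_m=\Pb\big(M-m\in(2\N)^r\big)$.
\begin{enumerate}
\item[(ii)] A finite signed measure $\mu$ satisfies $\|\mu\|_{k_G}=0$ if and only if $c_m(\mu)=0$ for every $m$ with $b_m>0$.
\item[(iii)] The following are equivalent: $k_G$ is characteristic; $k_G$ is integrally strictly positive definite; $k_G$ is strictly positive definite; $b_m>0$ for all $m\in\N^r$.
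\end{enumerate}
\end{theorem}

For $r=1$, the last condition says that $M$ takes infinitely many even and infinitely many odd values. For $k_{set}$ we have $G(t)=e^{L(t-1)/2}$, so $M$ is Poisson with mean $L/2$.

In the rest of this section, $r=1$ and the output kernel is $k_G$ with $G(t)=\E\,t^M$.

\subsection{The minimax risk for every kernel}

Estimating $\delta$ accurately and substituting it into $G$ is wasteful. We estimate the kernel itself, up to an additive constant, from at most eight evaluations on average.

Draw $U,U'$ and independent uniform points $X_0,X_0',X_1,X_1',\dots$ of $\X$. Put
\[
\zeta_i=\tfrac12\big[s_\Gamma(X_i)s_{\Gamma'}(X_i)+s_\Gamma(X_i')s_{\Gamma'}(X_i')\big]\in\{-1,0,1\}
\]
and
\begin{equation}\label{eq:W}
W=b_1\zeta_0-2\cdot\one_{\{\zeta_0=0\}}\sum_{k=0}^{N-2}b_{k+2}\,\zeta_1\cdots\zeta_k .
\end{equation}
The variables $\zeta_1,\zeta_2,\dots$ are computed only if $\zeta_0=0$, and only until one of them vanishes. Let $\widehat H$ be the average of $\lfloor N/8\rfloor$ independent copies of $\kappa(U_A,U_A')W$.

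\begin{theorem}\label{th:global}
Let $N\ge8$ and
\[
V_N=\max_{m\in\{1,\dots,N\}}m\,\big(1-G(1-1/m)\big)^2 .
\]
The estimator $\widehat H$ has cost at most $N$, and $\E(\widehat H-H)^2\le CV_N/N$ for every model. Under (A),
\[
c\,c_\kappa^2\,\frac{V_N}{N}\le\Risk(N)\le C\,\frac{V_N}{N}.
\]
In particular, for $k_{set}$ the minimax risk is of order $\min(1,L/N)$, uniformly in $L\ge1$.
\end{theorem}

Thus the rate $O(1/N)$ is attainable exactly when $1-k_G=O(\sqrt\delta)$ as $\delta\to0$.

The evaluations do not depend on $A$, so one design serves all groups of inputs. The rate also passes to normalized indices. If $S=a/b\in[0,1]$ with $b>0$, and $\widehat S$ is $\hat a/\hat b$ clipped to $[0,1]$ (and $0$ if $\hat b=0$), then $|\widehat S-S|\le2(|\hat a-a|+|\hat b-b|)/b$. This is seen by treating the case $|\hat b-b|\ge b/2$ separately.

The estimator of \citet{fellmann} is the U-statistic
\[
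\widetilde H_{n,m}=\binom n2^{-1}\sum_{i<j}\kappa\big(U_A^{(i)},U_A^{(j)}\big)
\exp\Big(-\frac Lm\sum_{k=1}^m\one_{\Gamma^{(i)}\Delta\Gamma^{(j)}}(X_k)\Big).
\]
A finer analysis of it cannot give the rate $1/N$.

\begin{prop}\label{pr:old}
Let $A=\{1\}$, let $U_1$ be uniform on $[0,1]$, and let $K_1$ be continuous and characteristic. There are a model and a constant $c'>0$ such that, for all $n\ge2$ and $m\ge1$,
\[
\E(\widetilde H_{n,m}-H)^2\ge c'(1/n+1/m)\ge 2c'(nm)^{-1/2}.
\]
\end{prop}

\subsection{Small indices and screening}\label{sec:small}

Screening deals with indices close to zero, where the worst-case risk is too pessimistic. Assume now that
\[
0<\ell:=\E M<\infty,
\]
that is, $G$ is nonconstant and Lipschitz. For $k_{set}$, $\ell=L/2$.

A \emph{probe} is a list $\Pi=(X_1,\dots,X_M)$ of $M$ independent uniform points. Put $\chi_\Pi(\gamma)=\prod_{i\le M}s_\gamma(X_i)$. Since $\E[\chi_\Pi(\gamma)\chi_\Pi(\gamma')]=k_G(\gamma,\gamma')$, we have
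\begin{equation}\label{eq:h}
H=\E h,\qquad h=\E\big[\kappa(U_A,U_A')\chi_\Pi(\Gamma)\chi_\Pi(\Gamma')\mid\Pi\big]\in[0,1].
\end{equation}
Given $\Pi$, let $\hat h_j$ denote the U-statistic for $h$ computed from $2^{j+5}$ fresh inputs. It takes $2^{j+5}M$ evaluations.

A small $H$ may come from many weak probes or from a few strong ones, so all scales must be explored. A \emph{run of depth} $J\ge1$ proceeds as follows.
\begin{enumerate}
\item Draw $\Pi$. Set $D=\max\{0,\lfloor J-\log_2(1+M/\ell)\rfloor\}$ and $j=0$.
\item Start a walk at $1$. At each step compute a fresh $\hat h_j$, and move by $+1$ if $\hat h_j>2^{1-j}$ and by $-1$ otherwise. Stop at $0$ or at $D-j+1$. If $j=D$, the walk stops at once.
\item If the walk stops at $D-j+1$, declare a \emph{success} and return $Y=2^j\hat h_j$, with a fresh $\hat h_j$.
\item Otherwise toss a fair coin. On tails return $Y=0$. On heads increase $j$ by one and go to step 2.
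\end{enumerate}

The depth is chosen from the data. Given a real $n\ge2$, let $J_0$ be the largest integer with $J_02^{J_0}\le n$. Perform independent runs of depth $J_0$ until the second success, and let $\tau$ be their number. Put $\hat J=\lceil\log_2\tau\rceil$. The estimator $\widehat H^{ad}_n$ is the average output of $\lceil n/\hat J\rceil$ new runs of depth $\hat J$.

\begin{theorem}\label{th:adapt}
The estimator $\widehat H_n^{ad}$ has cost at most $C\ell n$. For every model it is unbiased, and
\[
\Var\big(\widehat H_n^{ad}\big)\le C\left(\frac{H\log(e/H)}{n}+\frac{\log^2n}{n^2}\right),
\]
where the first term is read as $0$ when $H=0$.
\end{theorem}

If the values of $k_G$ were known exactly, the usual U-statistic on $n$ sets would have variance $O(H/n+1/n^2)$. The next theorem shows that, with pointwise evaluations, a logarithmic loss is unavoidable.

Say that a test has \emph{separation} $\rho$ if it accepts with probability at least $3/4$ whenever $U_A$ and $\Gamma$ are independent, and rejects with probability at least $3/4$ whenever $H\ge\rho$.

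\begin{theorem}\label{th:local}
Assume (A) and $0<\ell<\infty$. Up to constant factors that depend only on $G$ and $c_\kappa$:
\begin{enumerate}
\item[(i)] for all $N\ge1$ and $0<\rho\le1$,
\[
\Risk(N,\rho)\asymp\min\Big\{\rho^2,\ \frac{\rho\log(e/\rho)}{N}\Big\};
\]
\item[(ii)] for all sufficiently small $\rho$, the least cost of a test of separation $\rho$ is of order $\rho^{-1}\log(1/\rho)$.
\end{enumerate}
\end{theorem}

For comparison, a risk bound of order $N^{-1/2}$ and Chebyshev's inequality guarantee separation $\rho$ only at a cost of order $\rho^{-4}$.

\section{Examples}\label{sec:examples}

Table~\ref{tab} applies Theorems~\ref{th:char} and~\ref{th:global} to five kernels. Completely monotone functions of $\delta$ correspond to mixed Poisson laws, so the earlier criteria cover the first two rows. The third kernel takes negative values and is not covered by them. The second row shows that a characteristic kernel can be strictly harder to use than $k_{set}$.

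\begin{table}[ht]
\centering
\begin{tabular}{llcl}
\toprule
Kernel & Law of $M$ & Characteristic & Order of $\Risk(N)$\\
\midrule
$e^{-L\delta}$, $L\ge1$ & Poisson$(L/2)$ & yes & $\min(1,L/N)$\\
$e^{-\delta^\beta}$, $0<\beta<1$ & mixed Poisson & yes & $N^{-\min(1,2\beta)}$\\
$(1-2\delta)e^{-2\delta}$ & $1+{}$Poisson$(1)$ & yes & $1/N$\\
$(1-\delta)^q$, $q=1,2,\dots$ & binomial$(q,1/2)$ & no & $\min(1,q/N)$\\
$\cosh(1-2\delta)/\cosh1$ & even values only & no & $1/N$\\
\bottomrule
\end{tabular}
\caption{Some kernels on $\Ls$.}\label{tab}
\end{table}

The function $e^{-L\delta^2}$ is not a kernel for any $L>0$. Its $G$ is entire and tends to $0$ at $+\infty$, so its Taylor coefficients cannot all be nonnegative.

For pairs of excursion sets, \citet{fellmann} use $k_{set}\otimes k_{set}$ and leave open whether it is characteristic. It is, as can also be deduced from \citet{zgd}. More generally, a product of characteristic kernels $k_G$ is characteristic, because the components of $M$ are then independent. On the other hand, $G(t_1,t_2)=e^{t_1t_2-1}$ has $M_1=M_2$, so $b_{(0,1)}=0$. This kernel is not characteristic, although it reduces to $k_{set}$ when either set is held fixed.

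\section{Conclusion}

A kernel built on the symmetric difference is described by a random integer $M$. The support of $M$ decides whether the kernel is characteristic, and its tail decides the cost of estimating the indices. For $k_{set}$, the optimal risk is of order $1/N$, and screening at separation $\rho$ costs $\Theta(\rho^{-1}\log(1/\rho))$ evaluations.

These results are theoretical. We report no simulations and have not optimized the constants. The lower bounds range over all measurable models, and regular models may be cheaper. The exact dependence of Theorem~\ref{th:local} on the bandwidth remains open.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{th:char}}

(i) If $G(t)=\sum_na_nt^n$ with $a_n=\Pb(M=n)$, then
\begin{equation}\label{eq:norm}
k_G(\gamma,\gamma')=\sum_na_n\langle s_\gamma^{\otimes n},s_{\gamma'}^{\otimes n}\rangle,
\qquad
\|\mu\|_{k_G}^2=\sum_na_n\|c_n(\mu)\|^2 ,
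\end{equation}
so $k_G$ is positive definite.

Conversely, suppose that $k_G$ is positive definite. Split $\X$ into $R$ cells of equal measure, and identify tuples of unions of cells with arrays $z\in\{\pm1\}^{r\times R}$. Let $\bar z$ be the vector of row averages. The function $z\mapsto G(\bar z)$ is positive definite on the group $\{\pm1\}^{r\times R}$ and equals $1$ at the identity. Its Fourier coefficients therefore form a probability distribution. In other words, $G(\bar z)=\E\prod_{(i,a)\in S}z_{ia}$ for a random set $S$ of positions.

Let $M_R\in\N^r$ count the elements of $S$ in each row. Average the last identity over independent signs $z_{ia}$ with means $t_i$. The right side becomes $\E\,t^{M_R}$. The left side tends to $G(t)$ as $R\to\infty$, by the law of large numbers.

Along a subsequence, $\Pb(M_R=n)\to a_n\ge0$ for every $n$, with $\sum a_n\le1$. Dominated convergence gives $G(t)=\sum a_nt^n$ on $(-1,1)^r$. Both sides are continuous on $[-1,1]^r$, so they agree there, and $\sum a_n=1$.

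(ii) Suppose that $n$ is obtained from $m$ by adding $2$ to the $i$th component, and that $c_n(\mu)=0$. Let $(e_l)$ be an orthonormal basis of $L^2(\X)$ and let $f\in L^2(\X^{|m|})$. Put $e_l\otimes e_l$ in the two additional factors. Dominated convergence and $\|s_{\gamma_i}\|=1$ give
\[
0=\sum_l\langle c_n(\mu),f\otimes e_l\otimes e_l\rangle
=\int\langle s_\gamma^{\otimes m},f\rangle\sum_l\langle s_{\gamma_i},e_l\rangle^2\,d\mu(\gamma)
=\langle c_m(\mu),f\rangle .
\]
By induction, $c_n(\mu)=0$ implies $c_m(\mu)=0$ whenever $n-m\in(2\N)^r$. Together with \eqref{eq:norm} and $b_n\ge a_n$, this proves (ii).

(iii) Suppose that every $b_m$ is positive and that $\|\mu\|_{k_G}=0$. By (ii), all the $c_m(\mu)$ vanish. For $f_1,\dots,f_r\in L^2(\X)$, every power of the bounded function $\sum_i\langle f_i,s_{\gamma_i}\rangle$ then has integral zero. So the image of $\mu$ in the separable Hilbert space $L^2(\X)^r$ has zero Fourier transform, and hence is zero. As $\gamma\mapsto(s_{\gamma_i})_i$ is a homeomorphism onto its image, $\mu=0$. Thus $k_G$ is integrally strictly positive definite, which implies the other two properties.

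Suppose now that $b_m=0$ for some $m$. Adding $2$ to each component preserves this, so we may assume that all $m_i\ge2$. For each $i$, split $\X$ into $m_i$ cells of positive measure. A vector $z\in\{\pm1\}^{|m|}$ then defines a tuple of sets, by giving the sign of the $i$th set on each of its $m_i$ cells.

Let $P_\pm$ be the uniform law on the tuples for which the product of all coordinates of $z$ is $\pm1$. At any point, $c_n(P_+-P_-)$ is proportional to the sum over $z$ of this product times a monomial of degree $n_i$ in the $i$th group of variables. The sum vanishes unless every variable has an odd exponent in the monomial. This forces $n-m\in(2\N)^r$, and so $a_n=0$.

By \eqref{eq:norm}, $\|P_+-P_-\|_{k_G}=0$. The laws $P_\pm$ are distinct and finitely supported, so all three properties fail. \qed

\subsection{A reduction for the lower bounds}

Split $\X$ into finitely many cells. A \emph{pair} $Q=(Q_+,Q_-)$ consists of two laws, with rational weights, on unions of cells. Put
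\[
H(Q)=\tfrac14c_\kappa\|Q_+-Q_-\|_{k_G}^2 .
\]
In the \emph{sampling experiment} for $Q$, there are two independent i.i.d.\ sequences of sets, with laws $Q_+$ and $Q_-$. A query reveals whether a chosen cell belongs to a chosen set.

\begin{lemma}\label{le:red}
Assume (A). For $i\in\{0,1\}$ and $R\ge1$, let $Q^{i,R}$ be a random pair taking finitely many values, on cells that depend only on $R$. Suppose that $H(Q^{i,R})\to H_i$ in probability as $R\to\infty$, for constants $H_0,H_1$. Suppose also that, for every $R$ and every deterministic adaptive strategy with at most $20N$ queries, the laws of the answers for $i=0$ and $i=1$ are within $1/4$ in total variation.
\begin{enumerate}
\item[(a)] If $\rho=1$ or $\rho>\max(H_0,H_1)$, then $\Risk(N,\rho)\ge(H_1-H_0)^2/36$.
\item[(b)] If $Q^{0,R}_+=Q^{0,R}_-$ and $H_1>\rho$, then no test of cost at most $N$ has separation $\rho$.
\end{enumerate}
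\end{lemma}

\begin{proof}
For each $R$, let $K\ge R$ be a common denominator of all the weights. Split the range of the inputs outside $A$ into $K$ pieces of equal probability. Given a pair $Q$, form for each sign a list of $K$ sets with empirical law $Q_\pm$. Shuffle the two lists uniformly and independently. Let $\Gamma(u)$ be the entry of the list $\epsilon(u_A)$ whose position is the piece containing the other inputs.

For every outcome of the shuffle, the law of $\Gamma$ given $U_A$ is
\[
Q_\epsilon=\tfrac12(Q_++Q_-)+\tfrac\epsilon2(Q_+-Q_-).
\]
Since $\kappa$ is centred, only the term in $\epsilon\epsilon'$ contributes to $H$. Hence $H=H(Q)$. If $Q_+=Q_-$, then $\Gamma$ is independent of $U_A$.

Apply a test of cost at most $N$ to this random model, and stop it after $20N$ evaluations. By Markov's inequality, this changes its output with probability at most $1/20$. The list entries that it meets are drawn without replacement. They can be coupled with draws with replacement outside an event of probability at most $(20N)^2/K$, which yields the sampling experiment.

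A randomized strategy is a mixture of deterministic ones. So the two average error probabilities for deciding $i$ have sum at least
\[
1-\tfrac14-\tfrac2{20}-o(1)=0.65-o(1)\qquad(R\to\infty).
\]
A test as in (b) would make this sum at most $1/2+o(1)$, which proves (b).

For (a), let $\Delta=|H_1-H_0|>0$, and suppose that some estimator has maximal risk at most $\Delta^2/36$. On every model with $H\le\rho$, it is within $\Delta/3$ of $H$ with probability at least $3/4$. Choosing the $H_i$ nearest to the estimate again gives a sum of errors at most $1/2+o(1)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:global}}

Put $F(m)=\Pb(M\ge m)$ and $V=\max_{1\le m\le N}mF(m)^2$. For $1\le m\le N$,
\[
(1-e^{-1})F(m)\le1-G(1-1/m)\le\E\min(1,M/m)=\frac1m\sum_{k=1}^mF(k)\le2\sqrt{V/m}.
\]
So $(1-e^{-1})^2V\le V_N\le4V$, and we may work with $V$.

\emph{Upper bound.} Condition on $U,U'$. Put $t=\langle s_\Gamma,s_{\Gamma'}\rangle$ and $y=(1-t^2)/2$. The $\zeta_i$ are i.i.d., with mean $t$ and $\Pb(\zeta_i=0)=y$, and each takes four evaluations. Note that $b_k\le F(k)\le\sqrt{V/k}$ for $1\le k\le N$.

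If $|t|=1$, then $W=b_1t=G(t)-b_0$ at a cost of four evaluations, and the bounds below are immediate. Let $|t|<1$. Since $\Pb(M=k)=b_k-b_{k+2}$,
\[
G(t)=b_0+b_1t-(1-t^2)\sum_{k\ge0}b_{k+2}t^k .
\]
Comparison with \eqref{eq:W} gives
\[
|b_0+\E W-G(t)|\le F(N)\,\frac{1-t^2}{1-|t|}\le2\sqrt{V/N}.
\]
Let $T$ be the first index $i\ge1$ with $\zeta_i=0$. It is independent of $\zeta_0$ and has mean $1/y$. The expected cost of $W$ is therefore at most $4(1+y\,\E T)=8$.

The sum in \eqref{eq:W} is at most $\sum_{k<T}\sqrt{V/(k+2)}\le2\sqrt{VT}$ in absolute value. The two terms of $W$ are never both nonzero, so
\[
\E W^2\le b_1^2+16V\,y\,\E T\le17V .
\]
Now average over $U,U'$. The constant $b_0$ contributes nothing, because $\E\kappa=0$. Hence $\widehat H$ has cost at most $N$ and risk at most $17V/\lfloor N/8\rfloor+4V/N\le CV/N$.

\emph{Lower bound.} Fix $1\le m\le N$ and split $\X$ into $R$ equal cells. Let $Q^*$ be the law of the set that contains each cell independently with probability $1/(2m)$. Let $Q^\emptyset$ be the point mass at the empty set. For rational $\theta\in[0,1/2]$, put
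\[
Q_\pm=\tfrac{1\pm\theta}2\,Q^*+\tfrac{1\mp\theta}2\,Q^\emptyset .
\]
With $t=1-1/m$, the law of large numbers gives $H(Q)\to c_\kappa\theta^2B/4$, where
\[
B=G(t^2)-2G(t)+1=\E(1-t^M)^2\ge(1-e^{-1})^2F(m).
\]

Consider a query in the sampling experiment. If it is a repeated query, or if its set is already known to be nonempty, the conditional law of the answer does not depend on $\theta$. Otherwise, suppose that the set belongs to the sequence of sign $\epsilon$, and that $i$ of its cells have been found absent. The new cell is present with conditional probability
\[
f(\theta)=\frac1{2m}\cdot\frac{(1+\epsilon\theta)z}{(1+\epsilon\theta)z+1-\epsilon\theta},
\qquad z=\Big(1-\frac1{2m}\Big)^i .
\]
We have $f\le1/(2m)$ and $|(\log f)'|\le2/(1-\theta^2)\le3$.

Compare $\theta=1/2$ with $\theta=1/2-\eta$, where $0<\eta\le1/2$, and call the two probabilities $f_1$ and $f_0$. The Kullback--Leibler divergence between the two answers is at most
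\[
\frac{(f_0-f_1)^2}{f_1(1-f_1)}\le2f_1(e^{3\eta}-1)^2\le C\eta^2/m .
\]
By the chain rule, $20N$ queries give divergence at most $CN\eta^2/m$. Choose a rational $\eta$ between $c\sqrt{m/N}$ and $2c\sqrt{m/N}$, with $c$ small. Pinsker's inequality then bounds the total variation by $1/4$.

The two values of $\theta^2$ differ by at least $\eta/2$. Lemma~\ref{le:red}(a) gives $\Risk(N)\ge c\,c_\kappa^2\,mF(m)^2/N$, and it remains to maximize over $m$.

Finally, for $k_{set}$ we have $1-G(1-1/m)=1-e^{-L/(2m)}\asymp\min(1,L/m)$. So $V_N\asymp\min(L,N)$ for $L\ge1$. \qed

\subsection{Proof of Proposition \ref{pr:old}}

Let $\epsilon(u)$ be the sign of $u-1/2$; as in Section~\ref{sec:setting}, $c_\kappa>0$. Fix a set $B$ with $\lambda(B)=1/2$. Let $\Gamma=B$ if $\epsilon(U_1)=1$, and $\Gamma=\emptyset$ otherwise.

Let $\hat q$ be the fraction of the $m$ points that fall in $B$, and put $\xi=1-e^{-L\hat q}$. For two inputs with signs $\epsilon$ and $\epsilon'$, the estimated kernel value is $1-\xi(1-\epsilon\epsilon')/2$. The risk is at least the variance of any conditional expectation of $\widetilde H_{n,m}$.

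Given the points, the conditional expectation is $c_\kappa\xi/2$. Since $q\mapsto1-e^{-Lq}$ has derivative at least $Le^{-L}$ on $[0,1]$, we have $\Var\xi\ge L^2e^{-2L}/(4m)$.

Given the inputs, the conditional expectation is a U-statistic with first projection $\frac12(\E\xi)\,\epsilon(u)w(u)$, where $w(u)=\E[\kappa(u,U_1)\epsilon(U_1)]$. By the Hoeffding decomposition, its variance is at least $(\E\xi)^2\Var(\epsilon(U_1)w(U_1))/n$. Concavity gives $\E\xi\ge(1-e^{-L})/2$. If $\epsilon w$ were almost everywhere constant, we would have $w=c_\kappa\epsilon$ almost everywhere, which contradicts the continuity of $w$. Averaging the two lower bounds proves the claim. \qed

\subsection{Proof of Theorem \ref{th:adapt}}

\begin{lemma}\label{le:run}
A run of depth $J$ has expected cost at most $C\ell(J+2^JH)$. Its output $Y$ and its probability of success $\pi_J$ satisfy
\[
\E Y=H,\qquad \E Y^2\le33H+8\cdot2^{-J},\qquad
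\max(H/16,\,2^{-J})\le\pi_J\le H+8\cdot2^{-J}.
\]
\end{lemma}

\begin{proof}
Until the last step, we condition on $\Pi$.

\emph{One step of a walk.} The kernel inside the expectation in \eqref{eq:h} is positive definite and bounded by $1$. By the Cauchy--Schwarz inequality, its first projection is bounded by $\sqrt h$. With $b=2^{j+5}$, the variance formula for U-statistics gives
\[
\Var\hat h_j\le\frac{4(b-2)h+2}{b(b-1)}\le\frac{4h}b+\frac4{b^2},
\qquad
\E\hat h_j^2\le\Big(h+\frac2b\Big)^2\le2h^2+4^{-j}.
\]
Thus $2^j\hat h_j$ has mean $x=2^jh$ and variance at most $x/8+1/256$. By Chebyshev's inequality, the probability $q$ of an upward step is at most $1/5$ if $x\le1$, and at least $4/5$ if $x\ge4$.

\emph{One walk.} Let $S_t$ be the position of the walk and $a=D-j+1$ its upper barrier. Optional stopping gives the following three facts.
\begin{itemize}
\item If $2^jh\le1$, then $4^{S_t}$ is a supermartingale and the drift is at most $-3/5$. The walk ends at $a$ with probability at most $4^{-(D-j)}$, and its mean duration is at most $5/3$.
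\item If $2^jh\ge4$, then $4^{-S_t}$ is a supermartingale. The walk ends at $0$ with probability at most $1/4$.
\item The mean duration is always at most $a^2$. Indeed, $S_t^2-t$ is a submartingale up to the stopping time if $q\ge1/2$, and $(a-S_t)^2-t$ is one if $q\le1/2$.
\end{itemize}

\emph{The stopping level.} Generate the walks of all levels $0,\dots,D$ in advance, independently of the fair coins. Let $T\le D$ be the first level whose walk ends at its upper barrier. Given $T$, the run succeeds with probability $2^{-T}$. Hence
\begin{equation}\label{eq:Y}
\E Y=h,\qquad \E Y^2\le2h^2\,\E2^T+\E2^{-T}.
\end{equation}
If $h>0$, let $j_1$ be the least integer with $2^{j_1}h\ge4$. Then $2^{j_1}<8/h$ and $\Pb(T\ge j_1+i)\le4^{-i}$ for $i\ge0$. So $\E2^T\le16/h$. By Jensen's inequality and $T\le J$, we get $\E2^{-T}\ge\max(h/16,2^{-J})$.

In the other direction, separate the levels with $2^jh>1$ from the others:
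\[
\E2^{-T}\le h+\sum_{j\le D}2^{-j}4^{-(D-j)}\le h+2^{1-D}.
\]
Then \eqref{eq:Y} gives $\E Y^2\le33h+2^{1-D}$.

\emph{Cost.} Level $j$ is reached with probability at most $2^{-j}$, and each $\hat h_j$ takes $2^{j+5}M$ evaluations. Using $\one_{\{2^jh>1\}}\le2^jh$, the expected cost is at most
\[
32M\Big(3(D+1)+\sum_{j<D}(D-j+1)^22^jh\Big)\le CM\big(J+\one_{\{D\ge1\}}2^Dh\big).
\]
If $D\ge1$, then $M2^D\le\ell\,2^J$ by the definition of $D$. The cost is therefore at most $C(MJ+\ell\,2^Jh)$.

\emph{Averaging over $\Pi$.} We have $2^{-D}\le2^{1-J}(1+M/\ell)$, so $\E2^{1-D}\le8\cdot2^{-J}$. All the claims now follow from $\E h=H$ and $\E M=\ell$.
\end{proof}

We turn to the theorem. Put $\pi=\pi_{J_0}$. By the lemma, $\pi\ge2^{-J_0}\ge1/n$ and $H\le16\pi$. Since $\Pb(\tau=t)=(t-1)\pi^2(1-\pi)^{t-2}$ for $t\ge2$,
\[
\E\tau=2/\pi,\qquad \E[1/\tau]\le\E[1/(\tau-1)]=\pi .
\]

By Wald's identity, the first stage has expected cost at most
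\[
(2/\pi)\,C\ell(J_0+2^{J_0}H)\le C\ell\,(J_02^{J_0}+2^{J_0})\le C\ell n .
\]
We have $1\le\hat J\le\tau\le2^{\hat J}\le2\tau$. Given $\tau$, the second stage has expected cost at most
\[
(n/\hat J+1)\,C\ell(\hat J+2^{\hat J}H)\le C\ell\big(n+\tau+2(n+1)\tau H\big).
\]
The expectation of this bound is at most $C\ell n$.

Given $\tau$, the estimator has mean $H$. So it is unbiased, and
\[
n\Var\big(\widehat H_n^{ad}\big)\le\E\big[\hat J\,(33H+8\cdot2^{-\hat J})\big].
\]
Let $f(x)=x\log(e/x)$ on $[0,1]$ and $f(x)=1$ for $x>1$. This function is concave, nondecreasing and subadditive. Since $\hat J\le2\log(e\tau)$, Jensen's inequality gives
\[
H\,\E\hat J\le32\pi\log(2e/\pi)\le64f(\pi),
\qquad
\E\big[\hat J2^{-\hat J}\big]\le2\,\E f(1/\tau)\le2f(\pi).
\]
Moreover $f(\pi)\le f(H)+8f(2^{-J_0})$. By the maximality of $J_0$, we have $(J_0+1)2^{J_0+1}>n$. Therefore
\[
f(2^{-J_0})\le(J_0+1)2^{-J_0}\le2(J_0+1)^2/n\le C\log^2n/n .
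\]
This proves the variance bound. \qed

\subsection{Proof of Theorem \ref{th:local}}

\subsubsection{Upper bounds}

Let $C_0\ell n$ be the cost bound of Theorem~\ref{th:adapt}. Put $n=N/(C_0\ell)$ and $n_0=2\rho^{-1}\log(e/\rho)$.

The zero estimator has risk at most $\rho^2$. If $n<n_0$, this is at most $2\rho\log(e/\rho)/n$. If $n\ge n_0$, then
\[
\frac{\log^2n}{n}\le C\,\frac{\log^2n_0}{n_0}\le C\rho\log(e/\rho),
\]
so $\widehat H_n^{ad}$ has risk at most $C\rho\log(e/\rho)/n$ whenever $H\le\rho$. This gives the upper bound in (i).

For (ii), reject when $\widehat H_n^{ad}>\rho/2$. By Chebyshev's inequality, both error probabilities are at most
\[
C\Big(\frac{\log(e/\rho)}{n\rho}+\frac{\log^2n}{n^2\rho^2}\Big).
\]
This is at most $1/4$ when $n$ is a large enough absolute multiple of $n_0$.

\subsubsection{An information bound for coins}

Let $J\ge1$ be an integer and let $0<v\le4^{-J}/2$. For $1\le j\le J$, put $\theta_j=2^{-j}$ and $w_j=v/\theta_j^2\le1/2$. For $\alpha\in[0,1]$, let $\nu_\alpha$ be the law that gives mass $\alpha w_j/(2J)$ to each of $\pm\theta_j$, and the remaining mass to $0$. Its second moment is $\alpha v$.

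\begin{lemma}\label{le:coin}
Take finitely many $\pm1$-valued coins whose means are i.i.d.\ with law $\nu_\alpha$. Let $P_\alpha$ be the law of the outcomes of a deterministic adaptive strategy that makes $T$ tosses. Then
\[
\KL(P_\alpha\,\|\,P_1)\le C(1-\alpha)^2\,vT/J .
\]
\end{lemma}

The factor $1/J$ expresses that one toss is informative about only boundedly many of the $J$ scales.

\begin{proof}
Suppose that a coin has shown $y_1,\dots,y_k$, with sum $S$. Put $\beta_j=\operatorname{artanh}\theta_j$ and
\[
Z_j=(1-\theta_j^2)^{k/2}\cosh(\beta_jS),\qquad
\tilde Z_j=(1-\theta_j^2)^{k/2}\sinh(\beta_jS).
\]
These are the half-sum and half-difference of $\prod_i(1+\theta_jy_i)$ and $\prod_i(1-\theta_jy_i)$. A further outcome $y$ therefore changes $Z_j$ by $\theta_jy\tilde Z_j$. The likelihood ratio of this history under $\nu_\alpha$, relative to a fair coin, is
\[
\Lambda_\alpha=1+\frac\alpha J\sum_jw_j(Z_j-1)\ge\frac12 .
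\]

\emph{Step 1: for every history,}
\begin{equation}\label{eq:scales}
\sum_j\tilde Z_j^2\,\one_{\{Z_j\le2\}}\le C .
\end{equation}
This is trivial if $S=0$. Otherwise put $z_j=\theta_j|S|$, a geometric sequence of ratio $1/2$. We have $\theta_j\le\beta_j\le2\theta_j$ and $\theta_j^2\le-\log(1-\theta_j^2)\le2\theta_j^2$. Hence
\[
|\tilde Z_j|\le Z_j\min(1,2z_j),\qquad
\tfrac12e^{z_j-k\theta_j^2}\le Z_j\le e^{2z_j-k\theta_j^2/2}.
\]
There are three kinds of indices.
\begin{itemize}
\item If $k\theta_j\le|S|/2$, then $Z_j\ge e^{z_j/2}/2$. So $Z_j\le2$ forces $z_j<3$, and the term is at most $16z_j^2\one_{\{z_j<3\}}$.
\item If $k\theta_j\ge6|S|$, then $Z_j\le e^{-z_j}$, and the term is at most $4z_j^2e^{-2z_j}$.
\item At most four indices remain, and each contributes at most $4$.
\end{itemize}
The first two bounds have uniformly bounded sums along geometric sequences of ratio $1/2$. This proves \eqref{eq:scales}.

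\emph{Step 2: separating the coins.} Let $\Lambda_\alpha^a$ be the final likelihood ratio of coin $a$. Then $P_\alpha=2^{-T}\prod_a\Lambda_\alpha^a$ on $\{\pm1\}^T$. Let $P^a=P_\alpha/\Lambda_\alpha^a$, with expectation $\E^a$. This is the law of the outcomes when coin $a$ is fair and the other means are drawn from $\nu_\alpha$. Note that $P^a\le2P_\alpha$.

Under $P^a$, each $Z_j$ of coin $a$ is a martingale for the filtration of all the tosses. So $\E^a\Lambda_\alpha^a=\E^a\Lambda_1^a=1$. Put $\psi(x)=(x-1)^2/x$. Using $x\log(x/y)-x+y\le(x-y)^2/y$ and $\Lambda_1^a-\Lambda_\alpha^a=(1-\alpha)(\Lambda_1^a-1)$, we obtain
\begin{equation}\label{eq:split}
\KL(P_\alpha\|P_1)
=\sum_a\E^a\Big[\Lambda_\alpha^a\log\frac{\Lambda_\alpha^a}{\Lambda_1^a}-\Lambda_\alpha^a+\Lambda_1^a\Big]
\le(1-\alpha)^2\sum_a\E^a\psi(\Lambda_1^a).
\end{equation}

\emph{Step 3: one coin.} Fix $a$, and let $Z_j(t)$ and $\tilde Z_j(t)$ refer to coin $a$ after $t$ steps of the strategy. For $0\le w\le1/2$ and $z\ge0$,
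\[
\psi(1+w(z-1))\le w\min\{(z-1)^2,\,|z-1|\}.
\]
The first bound holds because the argument of $\psi$ is at least $1/2$. The second follows from the first if $z\le1$, and from $\psi(x)\le x-1$ for $x\ge1$ otherwise.

Let $\sigma_j$ be the first time at which $Z_j>2$. On the event $\{\sigma_j\le T\}$, the conditional mean of $|Z_j(T)-1|$ given the past at time $\sigma_j$ is at most $Z_j(\sigma_j)+1\le3(Z_j(\sigma_j)-1)^2$. Use the second bound on this event and the first on its complement. By the orthogonality of martingale increments,
\begin{align*}
\E^a\psi\big(1+w_j(Z_j(T)-1)\big)
&\le3w_j\,\E^a\big(Z_j(\sigma_j\wedge T)-1\big)^2\\
&\le3w_j\theta_j^2\,\E^a\sum_{t<T}\one_{\{a\text{ is tossed at step }t+1\}}\,\tilde Z_j(t)^2\,\one_{\{Z_j(t)\le2\}} .
\end{align*}
Here $w_j\theta_j^2=v$ for every $j$. Average over $j$, and use the convexity of $\psi$ and \eqref{eq:scales}. If $T_a$ is the number of tosses of coin $a$, we get
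\[
\E^a\psi(\Lambda_1^a)\le\frac{Cv}J\,\E^aT_a\le\frac{2Cv}J\,\E_{P_\alpha}T_a .
\]
Insert this in \eqref{eq:split} and use $\sum_aT_a=T$.
\end{proof}

\subsubsection{Lower bounds}

Let $0<v\le1/8$ and $J=\lfloor\log_4(1/(2v))\rfloor$. Then $J\ge1$ and $J\ge c\log(1/v)$.

Set aside half of $\X$, on which all signs will be $+1$, and split the other half into $R$ equal cells. Draw $\vartheta_1,\dots,\vartheta_R$ independently from $\nu_\alpha$. Let $Q_\pm$ be the law under which the signs of the cells are independent, with means $\pm\vartheta_a$. This random pair takes finitely many values and has rational weights.

Given $\vartheta$, take independent sets with laws $Q_\epsilon$ and $Q_{\epsilon'}$. The inner product of their sign functions has mean $\frac12(1+\epsilon\epsilon'R^{-1}\sum_a\vartheta_a^2)$ and variance at most $1/(4R)$. Since $G$ is uniformly continuous, $H(Q)\to\Psi(\alpha v)$ in probability, where
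\[
\Psi(x)=\frac{c_\kappa}2\Big[G\Big(\frac{1+x}2\Big)-G\Big(\frac{1-x}2\Big)\Big].
\]
On $[0,1)$, the function $G'$ is nonnegative, nondecreasing and at most $1/(1-t)$. So on $[0,1/8]$,
\[
c_1\le\Psi'\le2,\qquad\text{where } c_1=c_\kappa G'(1/2)/4>0 .
\]

In the sampling experiment, repeated queries and queries in the half set aside carry no information. Consider any other query, in cell $a$. The observed sign, multiplied by the sign of its sequence, is a new toss of a coin with mean $\vartheta_a$. So Lemma~\ref{le:coin} applies with $T=20N$, after adding unused tosses if necessary. Choose
\[
1-\alpha=\min\big\{1,\ c_2\sqrt{J/(vN)}\big\},
\]
where $c_2$ is a small absolute constant. By Pinsker's inequality, the total variation between the answers under $\nu_\alpha$ and under $\nu_1$ is at most $1/4$. Lemma~\ref{le:red} therefore applies, with $H_0=\Psi(\alpha v)$ and $H_1=\Psi(v)$.

For (i), take $v=\rho/8$. Then $H_0\le H_1<\rho$, and
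\[
\Risk(N,\rho)\ge\frac{c_1^2(1-\alpha)^2v^2}{36}
\ge c\,c_1^2\min\Big\{\rho^2,\frac{\rho\log(e/\rho)}N\Big\}.
\]

For (ii), let $\rho\le c_1/16$ and take $v=2\rho/c_1$, so that $H_1\ge2\rho$. If $N\le c_2^2J/v$, then $\alpha=0$, and $Q_+=Q_-$ under $\nu_0$. By Lemma~\ref{le:red}(b), no test of cost at most $N$ has separation $\rho$. Since $J/v$ is of order $\rho^{-1}\log(1/\rho)$ as $\rho\to0$, the proof is complete. \qed

\end{document}
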